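# On spurious minimizers of the high-order forward-backward envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-order forward-backward envelope (HiFBE) was designed for composite problems whose smooth part has only a Hölder continuous gradient. We ask whether its stationary points and local minimizers are fixed points of the splitting mapping. We (i) prove that spurious stationary points are locally absent, for every regularizer, exactly where the quadratic descent lemma holds; (ii) find the sharp width and depth of spurious wells; and (iii) classify, for small parameters, the local minimizers of HiFBE for $\ell_p$ regression. With $m$ Gaussian observations in $\mathbb R^n$, even the best admissible parameter leaves $(c_n+o(1))\binom mn$ spurious local minimizers, with an explicit constant $c_n$. For a generic convex function with Hölder gradient, spurious local minimizers are dense outside the solution set. In contrast, we construct a convex function on $\mathbb R^5$ with non-Lipschitz gradient whose envelopes have none for small parameters.

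## 1 Introduction

Envelope functions replace a nonsmooth problem by an unconstrained one to which gradient and quasi-Newton methods apply. Such methods find stationary points, so an envelope must do more than preserve global minimizers. For $\varphi=f+g$, the forward-backward envelope of Patrinos and Bemporad [5] meets this requirement. If $f$ is $L$-smooth and twice continuously differentiable, and $\gamma<1/L$, then its stationary points are fixed points of the forward-backward mapping [6, 7].

To cover functions whose gradient is $\nu$-Hölder with constant $L$, Kabgani and Ahookhosh [1, 2] set $p=1+\nu$ and introduced the *high-order forward-backward envelope*
$$\varphi_\gamma(x):=\inf_{y}\{F(x,y)+g(y)\},\qquad F(x,y):=f(x)+\langle\nabla f(x),y-x\rangle+\frac1{p\gamma}\|y-x\|^p. \tag{1.1}$$
The set $T_\gamma(x)$ of minimizers in (1.1) defines the *high-order forward-backward splitting mapping* (HiFBS). In [1], HiFBE is shown to be differentiable near $p$-calm points at which $f$ is of class $\mathcal C^2$ and $g$ is prox-regular, and it is proposed as a basis for gradient methods. The motivating example there is the robust loss
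$$f(x)=\tfrac1p\|Ax-b\|_p^p,\qquad 1<p<2. \tag{1.2}$$

This leads to our question: *can passing to HiFBE create stationary points and local minimizers that the original problem does not have?*

To our knowledge, this has not been studied for $p<2$. The closest positive result is in [3], where stationary points of tensor envelopes are characterized by fixed points when the regularization power exceeds the Taylor order by one. For (1.1), this is the case $p=2$. The work [4] allows singular curvature in Bregman envelopes, but it concerns differentiability for $\mathcal C^2$ data. Large numbers of spurious minimizers are known for nonconvex empirical risks [8, 9]. Here the risk (1.2) is strictly convex and differentiable, and the envelope alone creates them.

### 1.1 Contribution

**(i) An exact criterion for stationary points.** We determine the threshold residual above which spurious stationary points occur (Theorem 5). They are locally absent for every $g$ if and only if $f$ locally satisfies the *quadratic* descent lemma (Corollary 6). We also obtain the optimal bounds on the width and depth of a spurious well (Theorem 7).

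**(ii) The landscape for $\ell_p$ regression.** For almost all data and all small $\gamma$, we list every local minimizer of HiFBE (Theorem 10). For Gaussian data with $A\in\mathbb R^{m\times n}$, the expected number of spurious ones lies between $(m/(3n))^n$ and $(em/n)^n$. For fixed $n$ and $m\to\infty$, their minimum number over *all* $\gamma<1/L$ is asymptotic to $c_n\binom mn$ (Theorem 12), where
$$c_n:=2^{1-n}\,\frac{n\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)},\qquad c_1=1,\quad c_2=\frac2\pi,\quad c_3=\frac38. \tag{1.3}$$

**(iii) Typical and exceptional functions.** For a generic convex $f$, every point of $\mathbb R^n$ is limiting-stationary for HiFBE, simultaneously for all convex $g$ and all $\gamma<1/L$ (Theorem 13). The criterion in (i) also characterizes the absence of spurious local minimizers in dimension one, but it fails to do so in dimension five (Proposition 14 and Theorem 16).

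Several tools are borrowed. We count by enumerating active sets, as in [9], and use a sign-symmetry argument going back to Wendel [10]. The category argument is in the spirit of Borwein and Wang [11]. The five-dimensional example starts from the function of Nadirashvili, Tkachev and Vlăduţ [12], who found the spectrum and hyperbolicity of its Hessian. Adding a quadratic and lowering the degree also appears in [12], and convex functions with rotating level sets appear in [13].

### 1.2 Organization

Section 2 fixes the notation. Section 3 treats stationary points and the size of spurious wells. Section 4 treats local minimizers, and Section 5 concludes.

## 2 Preliminaries and notation

Throughout, $\nu\in(0,1)$, $p=1+\nu$ and $q=p/\nu>2$. For $s\in\mathbb R$ and $\alpha>0$, let $[s]^\alpha:=\operatorname{sign}(s)|s|^\alpha$. The gradient $J(h):=\|h\|^{\nu-1}h$ of $\frac1p\|h\|^p$ is $\nu$-Hölder with constant $2^{1-\nu}$ [14, Theorem 6.3]. The Fréchet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$.

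We write $f\in\mathcal C^{1,\nu}_L$ if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ on $\mathbb R^n$. In that case,
$$|D_f(y,x)|\le\tfrac Lp\|y-x\|^p,\qquad D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle. \tag{2.1}$$
The threshold $\gamma^{g,p}$ is the supremum of all $\gamma>0$ such that $g+\frac1{p\gamma}\|\cdot-x\|^p$ is bounded below for some $x$. It is infinite for proper lsc convex $g$.

**Assumption 1.** We have $f\in\mathcal C_L^{1,\nu}$ with $L>0$, the function $g$ is proper and lsc, and $0<\gamma<\gamma^{g,p}$.

This assumption is in force throughout, and "every $g$" means every $g$ that satisfies it. We call $\gamma$ *admissible* if, in addition, $\gamma<1/L$.

**Fact 2 (Basic properties)** [2, Theorems 25 and 27]**.** The envelope $\varphi_\gamma$ is finite and continuous, and $T_\gamma(x)\ne\emptyset$ for all $x$. If $x^k\to x$ and $y^k\in T_\gamma(x^k)$, then $\{y^k\}$ is bounded and its cluster points lie in $T_\gamma(x)$. For admissible $\gamma$, we have $\inf\varphi\le\varphi_\gamma\le\varphi$.

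**Definition 3 (Spurious points).** A point $x$ is *stationary* if $0\in\widehat\partial\varphi_\gamma(x)$. A stationary point or local minimizer $x$ of $\varphi_\gamma$ is *spurious* if $x\notin T_\gamma(x)$.

If $g$ is convex, then $T_\gamma$ is single-valued, and its fixed points are the solutions of $0\in\nabla f(x)+\partial g(x)$. The following lemma replaces the gradient formula of [1] when $f$ has no Hessian.

**Lemma 4 (Increments of HiFBE).**

**(a)** With $d=y-x$, and uniformly in $x,y$,
$$F(x+h,y)-F(x,y)=\langle\nabla f(x+h)-\nabla f(x),d\rangle-\tfrac1\gamma\langle J(d),h\rangle+O(\|h\|^p).$$

**(b)** If $y\in T_\gamma(x)$ and $y'\in T_\gamma(x')$, then
$$F(x',y')-F(x,y')\le\varphi_\gamma(x')-\varphi_\gamma(x)\le F(x',y)-F(x,y).$$

**(c)** Let $y\in\mathbb R^n$ and let $X$ be bounded. If $g=\beta\|\cdot-y\|$ with $\beta$ large, then $T_\gamma=\{y\}$ and $\varphi_\gamma=F(\cdot,y)$ on $X$.

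*Proof.* The left side of (a) equals
$$\langle\nabla f(x+h)-\nabla f(x),d\rangle-D_f(x,x+h)+\tfrac1{p\gamma}(\|d-h\|^p-\|d\|^p).$$
Apply (2.1) to $f$ and to $\frac1p\|\cdot\|^p$. Assertion (b) follows from (1.1). For (c), use the convexity of $F(x,\cdot)$ and take $\beta>\sup_{x\in X}\|\nabla_yF(x,y)\|$. ∎

## 3 Spurious stationary points of HiFBE

In this section, we first determine when spurious stationary points exist. We then bound the size of the wells around them.

### 3.1 Characterization by the quadratic descent lemma

Define
$$\Lambda:=\inf\{\lambda\ge0\mid D_f(y,x)\le\tfrac\lambda2\|y-x\|^2\ \ \forall x,y\}\in[0,\infty],\qquad t_*:=(\gamma\Lambda)^{-1/(1-\nu)}\in[0,\infty].$$

**Theorem 5 (Exact residual threshold).**

**(a)** For every $g$, if $x$ is stationary and $y\in T_\gamma(x)$, then $y=x$ or $\|y-x\|\ge t_*$.

**(b)** For every $t>t_*$, there are $x,y$ with $\|y-x\|=t$ such that, for $g=\beta\|\cdot-y\|$ with $\beta$ large, $x$ is stationary and $T_\gamma(x)=\{y\}$.

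*Proof.* For $t>0$, put $\lambda:=t^{\nu-1}/\gamma$. If $d=y-x$ has norm $t$, then Lemma 4(a) reads
$$F(x+h,y)-F(x,y)=\langle\nabla f(x+h)-\nabla f(x)-\lambda h,d\rangle+o(\|h\|). \tag{3.1}$$

(a) Suppose that $0<t=\|d\|<t_*$, so that $\lambda>\Lambda$. Adding the bounds on $D_f(x+sd,x)$ and $D_f(x,x+sd)$ gives $\langle\nabla f(x+sd)-\nabla f(x),d\rangle\le\Lambda st^2$ for $s>0$. By Lemma 4(b) and (3.1),
$$\varphi_\gamma(x+sd)-\varphi_\gamma(x)\le(\Lambda-\lambda)t^2s+o(s).$$
This contradicts stationarity.

(b) Now $\lambda<\Lambda$, so there is $z$ such that $G:=\frac\lambda2\|z-\cdot\|^2-D_f(z,\cdot)$ takes a negative value. By (2.1), $G$ is coercive. Let $x$ minimize it. Since $G(x)<0$,
$$0<\|x-z\|<(2\gamma L/p)^{1/(1-\nu)}\,t. \tag{3.2}$$
Expanding as in Lemma 4(a), we get
$$0\le G(x+h)-G(x)=\langle\nabla f(x+h)-\nabla f(x)-\lambda h,z-x\rangle+o(\|h\|).$$
Set $d:=t(z-x)/\|z-x\|$ and $y:=x+d$. Multiplying the last inequality by $t/\|z-x\|$ and using (3.1), we obtain $0\in\widehat\partial F(\cdot,y)(x)$. Lemma 4(c) completes the proof. ∎

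Since $\Lambda=0$ exactly when $f$ is concave, HiFBE is globally free of spurious stationary points for every $g$ if and only if $f$ is concave. The local statement is as follows.

**Corollary 6 (Local characterization).** For fixed $\bar x$ and $\gamma$, the following are equivalent.

**(a)** There is $\Lambda_0<\infty$ such that $D_f(y,x)\le\frac{\Lambda_0}2\|y-x\|^2$ for all $x,y$ near $\bar x$.

**(b)** There is a neighborhood $U$ of $\bar x$ such that, for every $g$, each stationary point $x\in U$ satisfies $T_\gamma(x)\cap U\subseteq\{x\}$.

*Proof.* The proof of Theorem 5(a) is local. Hence (a) implies (b) for any small ball $U$ with $(\operatorname{diam}U)^{\nu-1}>\gamma\Lambda_0$. If (a) fails, then for every $t>0$ the point $z$ in the proof of Theorem 5(b) can be chosen within distance $t$ of $\bar x$. By (3.2), the resulting points $x\ne y$ tend to $\bar x$ as $t\downarrow0$. ∎

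For convex $f$, condition (a) means that $\nabla f$ is Lipschitz near $\bar x$.

### 3.2 Width and depth of spurious wells

For admissible $\gamma$, put $\kappa:=\gamma L\in(0,1)$, $a:=(\kappa\nu)^{1/(1-\nu)}$, and
$$\Psi(\theta):=\kappa\theta^\nu\Big(1-\frac{\nu\theta}p\Big)-\frac{1-(1-\theta)^p}p,\qquad\theta\in[0,1].$$

**Theorem 7 (Sharp escape estimate).** Let $\gamma$ be admissible, $y\in T_\gamma(x)$ and $d=y-x$. Then
$$\varphi_\gamma(x+\theta d)-\varphi_\gamma(x)\le\gamma^{-1}\|d\|^p\,\Psi(\theta),\qquad\theta\in[0,1]. \tag{3.3}$$
There is $\theta_*\in(0,\kappa^{1/(1-\nu)}]$ such that $\Psi>0$ on $(0,\theta_*)$ and $\Psi<0$ on $(\theta_*,1]$, and
$$\max\Psi=\frac1p\Big(\frac{1+a/\nu}{(1+a)^\nu}-1\Big).$$
There are convex $f,g$ and a spurious local minimizer $x$ for which (3.3) is an equality for all $\theta$, and $x$ minimizes $\varphi_\gamma$ on the ball of radius $\theta_*\|d\|$ around it.

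*Proof.* By Lemma 4(b), the left side of (3.3) is at most
$$D_f(x+\theta d,x)+(1-\theta)\langle\nabla f(x+\theta d)-\nabla f(x),d\rangle+\tfrac1{p\gamma}\big((1-\theta)^p-1\big)\|d\|^p.$$
The Hölder bound and (2.1) give (3.3).

Next, $\Psi'(\theta)=(1-\theta)^\nu\big[\kappa\nu(\frac{1-\theta}\theta)^{1-\nu}-1\big]$. Thus $\Psi$ increases from $0$ until $\theta=a/(1+a)$, where it takes the stated value. It then decreases to $\Psi(1)=(\kappa-1)/p<0$. The inequality $(1-\theta)^\nu\le1-\nu\theta$ gives $\Psi(\theta)\le(\kappa\theta^\nu-\theta)(1-\nu\theta/p)$, which bounds $\theta_*$.

Finally, take $n=1$, $f(s)=\frac Lp\max\{s,0\}^p$, the indicator $g$ of $\{1\}$, and $x=0$. Then (3.3) is an equality, and $\varphi_\gamma(s)=(1-s)^p/(p\gamma)>\varphi_\gamma(0)$ for $s<0$. ∎

Thus the iteration $x^{k+1}\in T_\gamma(x^k)$ jumps out of every spurious well, while methods that take short steps need not.

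## 4 Spurious local minimizers of HiFBE

The regularizer in Theorem 5(b) was chosen adversarially. In this section, we show that local minimizers are created already for (1.2) with $g=0$. We then turn to general convex functions.

### 4.1 Classification for $\ell_p$ regression

Let $g=0$, and let $f$ be given by (1.2) with $A\in\mathbb R^{m\times n}$ and $m>n$. Write $a_i$ for the rows of $A$, $A_S$ for the submatrix with rows in $S$, and $r_i(x):=\langle a_i,x\rangle-b_i$. Minimizing in (1.1) gives
$$\varphi_\gamma=f-\frac\epsilon q\|w\|^q,\qquad w:=\nabla f=\sum_i[r_i]^\nu a_i,\qquad\epsilon:=\gamma^{1/\nu}. \tag{4.1}$$

Suppose that any $n$ rows of $A$ are linearly independent. For $S\subseteq\{1,\dots,m\}$ with $|S|\le n$, let $x_S$ be the unique minimizer of $f$ on $\{x\mid r_i(x)=0,\ i\in S\}$. In particular, $x_\emptyset$ solves the regression problem and is the only fixed point of $T_\gamma$. For $i\in S$, define $\lambda_i^S$ and $\mu_i^S$ by
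$$w(x_S)=\sum_{i\in S}\lambda_i^Sa_i,\qquad\mu_i^S:=\langle a_i,w(x_S)\rangle.$$

**Definition 8 (Regular data and trapping sets).** The data $(A,b)$ are *regular* if any $n$ rows of $A$ are independent and, whenever $|S|\le n$, we have $r_j(x_S)\ne0$ for $j\notin S$ and $\lambda_i^S\mu_i^S\ne0$ for $i\in S$. A set $S$ with $1\le|S|\le n$ is *trapping* if $\lambda_i^S\mu_i^S>0$ for all $i\in S$.

**Lemma 9 (Regularity is generic).** Lebesgue-almost every $(A,b)$ is regular.

*Proof.* Fix $S$. For $i\in S$, let $c^i\in\mathbb R^m$ have entries $\langle a_i,a_l\rangle$ for $l\in S$ and $0$ otherwise. For almost every $A$, any $n$ rows are independent and $c^i\notin\operatorname{range}A$. Indeed, $n$ of the equations $Az=c^i$, including those indexed by $S$, determine a vector $z\ne0$. One further equation $\langle a_j,z\rangle=0$ then fails for almost every $a_j$. Fix such an $A$, and note that its range contains no coordinate vector.

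Put $u_j:=[r_j(x_S)]^\nu$ for $j\notin S$ and $u_i:=-\lambda_i^S$ for $i\in S$. Then $A^\top u=0$ and $\mu_i^S=-\langle c^i,u\rangle$. If regularity fails at $S$, then $u$ lies in one of finitely many fixed subspaces of dimension $m-n-1$. Since
$$b=Ax_S-\sum_{j\notin S}[u_j]^{1/\nu}e_j$$
is a $\mathcal C^1$ function of $(x_S,u)$, the exceptional vectors $b$ lie in finitely many $\mathcal C^1$ images of $\mathbb R^{m-1}$. ∎

**Theorem 10 (All local minimizers).** For regular data, there is $\bar\gamma>0$ such that the following hold for $\gamma\in(0,\bar\gamma)$.

**(a)** The local minimizers of $\varphi_\gamma$ are exactly $x_\emptyset$ and one point $x_S(\gamma)$ for each trapping set $S$.

**(b)** Each $x_S(\gamma)$ is spurious, $\varphi_\gamma$ is smooth near it with positive definite Hessian, and $x_S(\gamma)\to x_S\ne x_\emptyset$ as $\gamma\downarrow0$.

**(c)** There are at least $m$ spurious local minimizers.

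*Proof.* Let $x^k$ be local minimizers for parameters $\gamma_k\downarrow0$. We pass to subsequences without relabeling.

*Step 1: possible limits.* Let $x$ be a local minimizer, and let $h$ be orthogonal to all $a_i$ with $r_i(x)=0$. Differentiating (4.1) along $h$ gives
$$\langle w,h\rangle=\epsilon\nu\|w\|^{q-2}\sum_{i:\langle a_i,h\rangle\ne0}|r_i|^{\nu-1}\langle a_i,w\rangle\langle a_i,h\rangle\quad\text{at }x. \tag{4.2}$$
Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h$. Then (4.2) applies for large $k$. Its left side is $(\|Ah\|_p^p+o(1))\|x^k\|^\nu$. Its right side is $O(\epsilon_k\|x^k\|^\nu)$, because $\nu(q-1)=1$. This is impossible.

Hence we may assume $x^k\to\bar x$. Let $S:=\{i\mid r_i(\bar x)=0\}$. Regularity gives $|S|\le n$. By (4.2), $w(\bar x)\perp\ker A_S$, so $\bar x=x_S$.

If $S=\emptyset$, the formula $\nabla\varphi_\gamma=(I-\epsilon\|w\|^{q-2}\nabla^2f)w$ forces $x^k=x_\emptyset$ for large $k$. Conversely, $x_\emptyset$ is a global minimizer by Fact 2.

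*Step 2: necessity.* Let $S\ne\emptyset$, and drop the superscript $S$. Suppose that $r_i(x^k)=0$ for some $i\in S$, and choose $h$ with $A_Sh=e_i$. Then
$$\varphi_{\gamma_k}(x^k+sh)-\varphi_{\gamma_k}(x^k)=-\epsilon_k\|w(x^k)\|^{q-2}\langle a_i,w(x^k)\rangle[s]^\nu+o(|s|^\nu).$$
For large $k$ this changes sign at $s=0$, since $\mu_i\ne0$. So, for large $k$, no residual vanishes at $x^k$ and the gradient of the envelope is zero there.

Let $f_0:=\frac1p\sum_{j\notin S}|r_j|^p$, which is smooth near $x_S$. Choose $P$ with $A_SP=I$, and a matrix $Z$ whose columns form a basis of $\ker A_S$. With $\delta:=\epsilon^{1/(1-\nu)}$, write $x=x_S+\delta P\rho+Zz$. Then $w=\nabla f_0+\delta^\nu\sum_{i\in S}[\rho_i]^\nu a_i$, and
$$G_\delta(\rho,z):=\nabla\varphi_\gamma(x)=w-\epsilon\|w\|^{q-2}\nabla^2f_0\,w-\nu\|w\|^{q-2}\sum_{i\in S}|\rho_i|^{\nu-1}\langle a_i,w\rangle a_i.$$
Evaluate this at $x^k$ and use the independence of the rows of $A_S$. We get $\nu\|w(x_S)\|^{q-2}\mu_i|\rho_i^k|^{\nu-1}\to\lambda_i$. Hence $S$ is trapping, $z^k\to0$, and
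$$|\rho_i^k|\to\rho_i^*:=\big(\nu\|w(x_S)\|^{q-2}\mu_i/\lambda_i\big)^{1/(1-\nu)}.$$

*Step 3: existence and uniqueness.* Let $S$ be trapping, and let $\bar\rho$ be any of the $2^{|S|}$ vectors with $|\bar\rho_i|=\rho_i^*$. Near $(\bar\rho,0)$, the map $G_\delta$ and its derivative in $(\rho,z)$ extend continuously to $\delta=0$, and $G_0(\bar\rho,0)=0$. The Jacobian of $(P^\top G_0,Z^\top G_0)$ at this point is
$$\begin{pmatrix}D&*\\0&K\end{pmatrix},\qquad D:=\operatorname{diag}\big((1-\nu)\lambda_i/\bar\rho_i\big),\qquad K:=Z^\top\nabla^2f_0(x_S)Z\succ0.$$
By the implicit function theorem, for small $\delta$ the map $G_\delta$ has exactly one zero in a fixed neighborhood of $(\bar\rho,0)$, and this zero tends to $(\bar\rho,0)$.

In the variables $(\delta\rho,z)$, the Hessian of $\varphi_\gamma$ at this zero is symmetric. Its diagonal blocks are $(D+o(1))/\delta$ and $K+o(1)$, and its upper right block is bounded. After congruence by $\operatorname{diag}(\sqrt\delta I,I)$, it tends to $\operatorname{diag}(D,K)$. It is therefore positive definite if $\operatorname{sign}\bar\rho_i=\operatorname{sign}\lambda_i$ for all $i$, and it has a negative eigenvalue otherwise.

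This gives one local minimizer for each trapping set, and Steps 1 and 2 exclude any others for small $\gamma$. The points $x_S$ are distinct by regularity, so (a) and (b) follow. For $S=\{i\}$ we have $\mu_i=\lambda_i\|a_i\|^2$. Every singleton is thus trapping, which proves (c). ∎

### 4.2 Gaussian data

Let all entries of $(A,b)$ be independent standard Gaussians. The model $b=Ax^\natural+\sigma\xi$ with standard Gaussian noise $\xi$ reduces to this one through $x=x^\natural+\sigma x'$, with the same $\gamma$ and $L$.

For an invertible $M\in\mathbb R^{n\times n}$ and $u\ne0$, let $\chi(M,u):=1$ if $(M^{-\top}u)_i(Mu)_i>0$ for all $i$, and $\chi(M,u):=0$ otherwise. A set $S$ of size $n$ is trapping exactly when $\chi(A_S,w(x_S))=1$. Let $\pi_n$ be the Cauchy law, with density $k_n(1+\|v\|^2)^{-(n+1)/2}$, where $k_n=\Gamma(\frac{n+1}2)\pi^{-(n+1)/2}$.

**Lemma 11 (Trapping probability).** Let $|S|=n$. Then $x_S=A_S^{-1}b_S$ has law $\pi_n$. For all nonzero $u$ and $v$,
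$$\mathbb E[\chi(A_S,u)\mid x_S=v]\ge c_n\left(\frac{1+\|v\|^2}{(1+\|v\|^2/2)^2}\right)^{\frac{n+1}2},\qquad\mathbb E[\chi(A_S,v)\mid x_S=v]=c_n.$$
Moreover, $c_n\ge2^{1-n}$.

*Proof.* Let $M$ be a standard Gaussian matrix with columns $M_j$. Substituting $b_S=Mv$ shows that $(A_S,x_S)$ has density $(2\pi)^{-n/2}|\det M|e^{-\|Mv\|^2/2}$ with respect to $\mathbb P(dM)\,dv$. If $\psi\ge0$ is positively homogeneous of degree one in $M_j$, then rescaling that column gives
$$\mathbb E\big[\psi(M)e^{-\alpha^2\|M_j\|^2/2}\big]=(1+\alpha^2)^{-(n+1)/2}\,\mathbb E\psi(M). \tag{4.3}$$
With $\psi=|\det|$ and rotation invariance, this identifies the law of $x_S$.

Since $\chi(MR,R^\top u)=\chi(M,u)$ for orthogonal $R$, we may assume that $u=e_1$ and $v=\alpha e_1+\beta e_2$, with $\beta=0$ if $n=1$. Let $C_i$ be the cofactor of $M_{i1}$. Then $\chi:=\chi(M,e_1)$ equals one exactly when all terms of $\det M=\sum_iM_{i1}C_i$ have the same sign. In particular, $\chi$ is unchanged when a column is multiplied by a nonzero scalar.

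Averaging over $M_2\mapsto-M_2$ replaces the cross factor in $e^{-\|Mv\|^2/2}$ by $\cosh(\alpha\beta\langle M_1,M_2\rangle)\ge1$. By (4.3), the conditional expectation is at least
$$\frac{\mathbb E[\chi|\det M|]}{\mathbb E|\det M|}\left(\frac{1+\|v\|^2}{(1+\alpha^2)(1+\beta^2)}\right)^{\frac{n+1}2},$$
with equality when $\beta=0$. Also, $(1+\alpha^2)(1+\beta^2)\le(1+\|v\|^2/2)^2$.

Given $C$, the signs of the terms $M_{i1}C_i$ are independent, uniform, and independent of their moduli. The first fraction therefore equals $2^{1-n}\,\mathbb E\|C\|_1/\mathbb E\|C\|\ge2^{1-n}$. The law of $C$ is rotation invariant, so this value is $2^{1-n}n\,\mathbb E|\theta_1|$, where $\theta$ is uniform on the unit sphere. This is (1.3). ∎

Let $L$ be the least Hölder constant of $\nabla f$, and let $N_\gamma(U)$ be the number of spurious local minimizers in $U$. By Theorem 10, almost surely $N_\gamma(\mathbb R^n)$ takes a constant value $N_0$ for all small $\gamma$.

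**Theorem 12 (Number of spurious local minimizers).**

**(a)** For all $m>n$,
$$\Big(\frac m{3n}\Big)^n\le2^{1-3n/2}\binom mn\le\mathbb EN_0\le\Big(\frac{em}n\Big)^n.$$

**(b)** Fix $n$, and let $U$ be an open ball or $\mathbb R^n$. As $m\to\infty$,
$$\binom mn^{-1}\min_{0<\gamma<1/L}N_\gamma(U)\longrightarrow c_n\,\pi_n(U)\quad\text{in probability}.$$

*Proof.* (a) Theorem 10 gives $N_0\le\sum_{k=1}^n\binom mk\le(em/n)^n$. For $|S|=n$, the vector $w(x_S)$ depends only on $x_S$ and on the data outside $S$. By Lemma 11, $S$ is trapping with probability at least
$$c_nk_n\int\big(1+\|v\|^2/2\big)^{-(n+1)}dv=c_n2^{n/2}\,\frac{\Gamma(\frac{n+1}2)\Gamma(\frac n2+1)}{\sqrt\pi\,n!}=c_n2^{-n/2}.$$
Summing over $S$ gives the lower bound.

(b) *Step 1: reduction to one set.* For $|S|=n$, define three indicator variables:

- $\xi_S:=\mathbf 1\{x_S\in U\}\,\chi(A_S,x_S)$.
- $\eta_S=1$ if $S$ is trapping and $x_S\in\operatorname{cl}U$.
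- $\zeta_S=1$ if, for every admissible $\gamma$, there is a spurious local minimizer in $U$ at which $\max_{i\in S}|r_i|<\min_{j\notin S}|r_j|$.

(All events here are definable in the o-minimal real exponential field, and hence Borel.) By Theorem 10,
$$\sum_S\zeta_S\le\min_\gamma N_\gamma(U)\le\sum_S\eta_S+O(m^{n-1}).$$
Each $\xi_S$ has mean $c_n\pi_n(U)$, and $\xi_S,\xi_{S'}$ are independent for disjoint sets. Their average thus tends to $c_n\pi_n(U)$ in $L^2$. By exchangeability and bounded convergence, it suffices to prove the following for $S=\{1,\dots,n\}$ and an infinite sequence of observations: almost surely, $\eta_S\le\xi_S\le\zeta_S$ for all large $m$.

*Step 2: the upper bound.* Condition on $(A_S,b_S)$, and put $v:=x_S$, $s:=\|v\|>0$ and $\tau:=\mathbb E|b_{n+1}|^p$. For $j>n$,
$$\tfrac1p\,\mathbb E|r_j(x)|^p=\phi(\|x\|),\qquad\phi(s):=\tfrac\tau p(1+s^2)^{p/2}.$$
We may differentiate twice under the expectation, since $t\mapsto\frac1p\mathbb E|t-b_j|^p$ is smooth with bounded second derivative $\nu\,\mathbb E|t-b_j|^{\nu-1}$. With $f_0$ as in the proof of Theorem 10, the strong law gives
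$$w(v)/m\to\bar w:=\phi'(s)v/s,\qquad\nabla^2f_0(v)/m\to\bar H,\qquad\bar H\bar w=\phi''(s)\bar w.$$
Almost surely, $A_Sv$ and $A_S^{-\top}v$ have no zero entry, and $v$ is not on the boundary of $U$. Hence $\eta_S=\xi_S$ for large $m$.

*Step 3: the lower bound.* Assume $\xi_S=1$. All estimates below are uniform in admissible $\gamma$. Put
$$\omega:=\gamma^{1/\nu}\|w(v)\|^{q-2},\qquad\delta:=\omega^{1/(1-\nu)},\qquad\vartheta:=m\omega\,\phi''(s).$$
Applying (2.1) to $D_f(te_1,0)$ with $t\to\infty$ gives $L\ge\|Ae_1\|_p^p=(\tau+o(1))m$. Moreover,
$$\phi'(s)\le\tau(1+s^2)^{\nu/2},\qquad\phi''(s)=\tau(1+s^2)^{(\nu-3)/2}(1+\nu s^2).$$
Since $\gamma<1/L$ and $q-2=(1-\nu)/\nu$, it follows that
$$0<\vartheta\le\frac{1+\nu s^2}{1+s^2}+o(1).$$
So $\vartheta\le\vartheta_0<1$ for large $m$, with $\vartheta_0$ independent of $m$ and $\gamma$. Also, $\omega=O(1/m)$ and $\delta=O(m^{-1/(1-\nu)})$.

Fix $\alpha\in(1,\frac1{1-\nu})$. As $b_j$ has a bounded density, $\mathbb P\big(|r_j(v)|\le(1+\|a_j\|)j^{-\alpha}\big)=O(j^{-\alpha})$. By the Borel–Cantelli lemma, there is almost surely $c>0$ such that, for all $m$,
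$$|r_j(v)|\ge c\,(1+\|a_j\|)\,m^{-\alpha},\qquad n<j\le m.$$
Let $x=v+\delta A_S^{-1}\rho$, with $\rho$ in a bounded set. Then $r_j(x)/r_j(v)\to1$ uniformly in $j>n$ and $\rho$. Consequently, the indices in $S$ carry the $n$ strictly smallest absolute residuals at $x$. Since the summands of $\nabla^2f_0$ are positive semidefinite, we also get $\nabla^2f_0(x)=m\bar H+o(m)$. Therefore,
$$w(x)-w(v)=m\delta\big(\bar HA_S^{-1}\rho+o(1)\big)+\delta^\nu\sum_{i\in S}[\rho_i]^\nu a_i=o(1).$$
Apply the mean value theorem to both terms in (4.1), and use $\omega\delta^{\nu-1}=1$. With $\bar\lambda:=A_S^{-\top}\bar w$ and $\bar\mu:=A_S\bar w$, this gives
$$\frac{\varphi_\gamma(x)-\varphi_\gamma(v)}{m\delta}=\sum_{i\in S}\Big((1-\vartheta)\bar\lambda_i\rho_i-\bar\mu_i[\rho_i]^\nu\Big)+o(1). \tag{4.4}$$

Because $\xi_S=1$, the numbers $\bar\lambda_i$ and $\bar\mu_i$ have a common sign $\sigma_i$. Choose $R$ with $(1-\vartheta_0)|\bar\lambda_i|R\ge|\bar\mu_i|R^\nu$ for all $i$, and consider the box $0\le\sigma_i\rho_i\le R$. Each summand in (4.4) is nonnegative at both ends of its interval. Its minimum is at most $-c'$, where $c'>0$ does not depend on $m$ or $\gamma$. The minimum of the sum over the boundary of the box thus exceeds its minimum over the box by at least $c'$.

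For large $m$, the envelope therefore has a local minimizer in the interior of the box. This point lies in $U$, and it is spurious because $w\ne0$ there. Hence $\zeta_S=1$. ∎

The hyperplanes $\{r_i=0\}$ cut $\mathbb R^n$ into $(1+o(1))\binom mn$ cells. So even a data-dependent choice of admissible $\gamma$ leaves asymptotically $c_n$ spurious local minimizers per cell, for every $p\in(1,2)$.

### 4.3 Generic convex functions

Let $\mathcal F$ be the set of convex functions in $\mathcal C_L^{1,\nu}$, with locally uniform convergence of values and gradients. It is closed in $\mathcal C^1(\mathbb R^n)$, and hence it is a Baire space.

**Theorem 13 (Dense spurious minimizers).** There is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal F$ with the following property. For $f\in\mathcal G$, every $g$ and every $\gamma$, each point $z$ with $T_\gamma(z)=\{y\}$ and $y\ne z$ is a limit of spurious local minimizers.

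In particular, if $g$ is convex and $\gamma$ is admissible, then spurious local minimizers are dense in $\mathbb R^n\setminus\arg\min\varphi$, and $0\in\partial\varphi_\gamma(x)$ for all $x\in\mathbb R^n$.

*Proof.* For $c\in\mathbb Q^n$ and $k\in\mathbb N$, let $\mathcal O_{c,k}$ consist of all $f\in\mathcal F$ such that, for some $\delta\in(0,1/k)$,
$$\max_{\|h\|\le k}\big\|\delta^{-1}\big(\nabla f(c+\delta h)-\nabla f(c)\big)-J(h)\big\|<1/k. \tag{4.5}$$
This set is open. We show that it is dense.

After scaling and mollification, it suffices to approximate a function $f_0\in\mathcal F$ whose gradient is $\ell$-Lipschitz and has Hölder constant $L_0<L$. We may assume that $c=0$ and $\nabla f_0(0)=0$. For $\rho\in(0,1)$, the convex function $f_\rho(x):=\min_{\|u\|\le\rho}f_0(x+u)$ is constant on the ball of radius $\rho$. Its conjugate $f_0^*+\rho\|\cdot\|$ is $1/\ell$-strongly convex, so $\nabla f_\rho$ is $\ell$-Lipschitz. Also, $\nabla f_\rho(x)=\nabla f_0(x+u)$ for a minimizing $u$.

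Thus $\nabla f_\rho-\nabla f_0$ is bounded by $\ell\rho$ and is $2\ell$-Lipschitz, so its Hölder constant is at most $2\ell\rho^{1-\nu}$. For small $\rho$ and $\delta<\rho/k$, the function $f_\rho+\frac1p\delta^{1-\nu}\|\cdot\|^p$ lies in $\mathcal F$, is close to $f_0$, and makes the left side of (4.5) zero.

Let $\mathcal G:=\bigcap\mathcal O_{c,k}$ and $f\in\mathcal G$. Take rational points $c_k\to z$, with $\delta_k$ given by (4.5). Put $d:=y-z$ and $\lambda:=\|d\|^{\nu-1}/\gamma$. By Fact 2 and Lemma 4(a),(b), uniformly on bounded sets,
$$\frac{\varphi_\gamma(c_k+\delta_kh)-\varphi_\gamma(c_k)}{\delta_k}\longrightarrow\langle J(h)-\lambda h,d\rangle.$$
The limit vanishes on the boundary of the half-ball $\{h\mid\langle h,d\rangle\le0,\ \|h\|^{1-\nu}\le1/\lambda\}$ and is negative inside it. Hence $\varphi_\gamma$ has local minimizers tending to $z$, and they are eventually spurious by Fact 2.

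The last assertion follows from the continuity of $\varphi_\gamma$ and the fact that minimizers of $\varphi$ minimize $\varphi_\gamma$. ∎

### 4.4 Dimension one and dimension five

It remains to ask whether a failure of the quadratic descent lemma always produces spurious *local minimizers*. On the line, it does.

**Proposition 14 (Dimension one).** If $n=1$ and $\gamma$ is admissible, then Corollary 6 remains true with "local minimizer" in place of "stationary point".

*Proof.* Only the case where Corollary 6(a) fails needs proof. Then there are $s_k<s_k'$, both tending to $\bar x$, with $(f'(s_k')-f'(s_k))/(s_k'-s_k)\to\infty$. Fix $t>0$ and $y:=\bar x+t$. By Lemma 4(a), for large $k$ we have $F(s_k,y)<F(s_k',y)$ and $0<y-s_k'<2t$.

By (2.1), $F(x,y)-f(y)$ lies between $\frac{1-\gamma L}{p\gamma}|x-y|^p$ and $\frac{1+\gamma L}{p\gamma}|x-y|^p$. So $F(\cdot,y)$ attains its minimum over $(-\infty,s_k']$ at an interior point $x<y$ with $|x-y|=O(t)$. Apply Lemma 4(c) and let $t\downarrow0$. ∎

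For the opposite behavior, identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices under the Frobenius norm. Following [12], let
$$u(x):=\sqrt6\,\operatorname{tr}(x^3)/\|x\|,\qquad H(x):=\nabla^2u(x).$$
We write $D^3u(x)[\tau]$ for the derivative of the Hessian in direction $\tau$, and $[\Omega,H]:=\Omega H-H\Omega$. A symmetric matrix is *indefinite* if it has eigenvalues of both signs.

**Lemma 15 (An indefinite family).** There is a skew-symmetric $5\times5$ matrix $\Omega$ such that
$$W:=s[\Omega,H(x)]+D^3u(x)[\tau]$$
is indefinite whenever $\|x\|=1$ and $0\ne(s,\tau)\in\mathbb R\times x^\perp$.

*Proof.* The function $u$ is invariant under orthogonal conjugation of $x$. For pointwise computations, we may therefore take
$$x=\sqrt{2/3}\,\operatorname{diag}(\cos\theta_1,\cos\theta_2,\cos\theta_3),\qquad\theta_k=\theta+2\pi k/3,$$
so that $u(x)=\cos3\theta$. Let $e_0:=dx/d\theta$. For $k=1,2,3$, let $e_k$ be the matrix with entries $1/\sqrt2$ at the two off-diagonal positions outside row and column $k$. Then $x,e_0,\dots,e_3$ are orthonormal.

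For each $k\geq 1$, conjugation by a diagonal sign matrix fixes $x,e_0,e_k$ and negates the other two basis vectors. Hence $H$ has an orthonormal eigenbasis $\mathcal B$ consisting of $e_1,e_2,e_3$ and two vectors in $\operatorname{span}(x,e_0)$. By the same symmetry, $D^3u[e_k]$ has zero diagonal in $\mathcal B$ for $k=1,2,3$.

We have $u(x+te_k)=(\cos3\theta-3t^2\cos\theta_k)/\sqrt{1+t^2}$, and $u=r^2\cos3\theta$ in polar coordinates on the diagonal matrices. The eigenvalue of $H$ at $e_k$ and the block of $H$ on $(x,e_0)$ are thus
$$h_k=-6\cos\theta_k-\cos3\theta,\qquad\begin{pmatrix}2\cos3\theta&-3\sin3\theta\\-3\sin3\theta&-7\cos3\theta\end{pmatrix}. \tag{4.6}$$
It follows that $D^3u[e_0,e_k,e_k]=h_k'(\theta)=\sin\theta_k\,(15-12\sin^2\theta_k)$. These three numbers include both signs, because the $\sin\theta_k$ sum to zero and do not all vanish.

Write $\tau=\sum_{k=0}^3\tau_ke_k$. For any skew-symmetric $\Omega$, the commutator $[\Omega,H]$ has zero diagonal in $\mathcal B$. So $W$ is indefinite if $\tau_0\ne0$. If $\tau_0=0$, then $W$ is traceless, and it is indefinite unless it is zero. If also $s=0$, then the off-diagonal entries of $W$ on $e_1,e_2,e_3$ are $\tau_kD^3u[e_1,e_2,e_3]=3\sqrt3\,\tau_k$, so $W\ne0$.

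It remains to choose $\Omega$ such that $[\Omega,H(x)]\notin D^3u(x)[x^\perp]$ for all unit $x$. Fix $x$. Since $W=0$ forces $\tau_0=0$, the matrices $\Omega$ that violate this condition form a space of dimension at most $3+z(x)$. Here $z(x)$ is the dimension of the space of skew-symmetric matrices commuting with $H(x)$. There are two cases.

- If $x$ has distinct eigenvalues, then the $h_k$ are distinct. The block in (4.6) is never scalar, so the eigenvalues of $H$ have multiplicity at most two. Hence $z(x)\le2$.
- Otherwise, $x$ lies in a two-dimensional subset of the sphere, the spectrum of $H$ is $\pm(2,2,2,-7,-7)$, and $z(x)=4$.

The violating pairs $(x,\Omega)$ thus form a semialgebraic set of dimension at most $\max\{4+5,2+7\}=9$. Its projection cannot cover the ten-dimensional space of skew-symmetric matrices. ∎

**Theorem 16 (A non-Lipschitz gradient without spurious minimizers).** For every $\nu<1$ sufficiently close to $1$, there are $L,\bar\gamma>0$ and a strictly convex $f\in\mathcal C_L^{1,\nu}$ on $\mathbb R^5$ such that:

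**(a)** near the origin, $\nabla f$ is not Hölder continuous with any exponent larger than $\nu$;

**(b)** for every $g$ and every $\gamma<\bar\gamma$, each local minimizer $x$ of $\varphi_\gamma$ satisfies $T_\gamma(x)=\{x\}$.

*Proof.* Take $\Omega$ from Lemma 15. For $\eta>0$, put
$$u_\eta(x):=u\big(\exp(\eta\log\|x\|\,\Omega)\,x\big),\qquad R_t:=\exp(-\eta t\Omega).$$
Then $u_\eta(e^tR_tx)=e^{2t}u_\eta(x)$, so $\nabla^2u_\eta(e^tR_tx)=R_t\nabla^2u_\eta(x)R_t^\top$. Differentiating at $t=0$ gives
$$D^3u_\eta(x)[x-\eta\Omega x]=-\eta\,[\Omega,\nabla^2u_\eta(x)].$$
For unit $x$, every $h\ne0$ can be written as $h=-\frac s\eta(x-\eta\Omega x)+\tau$ with $0\ne(s,\tau)\in\mathbb R\times x^\perp$. Then
$$D^3u_\eta(x)[h]=s[\Omega,\nabla^2u_\eta(x)]+D^3u_\eta(x)[\tau].$$
As $\eta\downarrow0$, we have $u_\eta\to u$ in $\mathcal C^3$ near the unit sphere. By Lemma 15 and compactness, we can fix $\eta$ such that all these matrices are indefinite.

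Choose $K$ such that $u_\eta+K\|\cdot\|^2$ is positive and has positive definite Hessian on the unit sphere. Define
$$f(x):=\|x\|^{\nu-1}\big(u_\eta(x)+K\|x\|^2\big),\qquad f(0):=0.$$
For $\nu$ close to $1$, the three properties just obtained persist for $f$ on the sphere. Since $f(e^tR_tx)=e^{pt}f(x)$, there are $c,C>0$ such that, for $x\ne0$ and all $h$,
$$f(x)\ge c\|x\|^p,\qquad\|\nabla f(x)\|\le C\|x\|^\nu,\qquad0\prec\nabla^2f(x)\preceq C\|x\|^{\nu-1}I,$$
$$\lambda_{\min}\big(D^3f(x)[h]\big)\le-c\,\|x\|^{\nu-2}\|h\|.$$
Integrating the Hessian bounds along segments shows that $f$ is strictly convex and has a $\nu$-Hölder gradient. The first bound and $\nabla f(0)=0$ give (a).

For (b), suppose that $x$ is a local minimizer, $y\in T_\gamma(x)$, and $d:=y-x$ has norm $t>0$. By Lemma 4(b), $x$ locally minimizes $F(\cdot,y)$.

If $x=0$, then Lemma 4(a) and convexity give, for small $s>0$,
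$$F(-sd,y)-F(0,y)=\langle\nabla f(-sd),d\rangle+O(s)\le-c\,t^ps^\nu+O(s)<0,$$
which is impossible.

If $x\ne0$, put $\lambda:=t^{\nu-1}/\gamma$. The first-order condition is $\nabla^2f(x)d=\lambda d$. Hence $\lambda\le C\|x\|^{\nu-1}$, that is, $(\|x\|/t)^{1-\nu}\le C\gamma$. The second-order condition is
$$0\preceq D^3f(x)[d]-\nabla^2f(x)+\lambda\big(I-(1-\nu)dd^\top/t^2\big)\preceq D^3f(x)[d]+\lambda I.$$
Hence $ct\|x\|^{\nu-2}\le\lambda\le C\|x\|^{\nu-1}$, that is, $\|x\|/t\ge c/C$. The two bounds are incompatible for $\gamma<\bar\gamma:=(c/C)^{1-\nu}/C$. ∎

## 5 Conclusion

The Hölderian descent lemma makes HiFBE preserve global minimizers, but excluding spurious stationary points for every regularizer requires the quadratic one. For $\ell_p$ regression with many Gaussian observations, the envelope has at least $(c_n-o(1))\binom mn$ spurious local minimizers whatever admissible parameter is used. A method that descends HiFBE therefore needs a safeguard. Theorem 7 shows that testing a step of relative length greater than $\theta_*$ toward $T_\gamma(x)$ always yields descent at a non-fixed point, and that this threshold cannot be lowered.

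Two questions remain open. We do not know whether Proposition 14 extends to dimensions two, three or four. Also, when $m$ and $n$ grow proportionally, our exponential lower bound holds only in expectation and for small $\gamma$.
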